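# A Short Proof of Double Robustness under Position-Bias, with Corrected Bias and Variance Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Clicks depend on where items are displayed, so learning-to-rank (LTR) from clicks requires a correction for position-bias. The doubly-robust (DR) estimator of Oosterhuis provides one. Its main theorem states that DR is unbiased if, for each item, the propensity or the relevance prediction is correct. Two companion claims state that DR has no more bias or variance than inverse-propensity-scoring (IPS) when every prediction lies between zero and twice the true relevance.

We prove the main theorem at full strength from a single identity. The same few lines give the bias and variance comparisons for every item, without auxiliary lemmas or covariance expansions. For the ranking metric as a whole, the two companion claims are false as printed: on two items, DR can have twice the bias or twice the variance of IPS. We prove sharp replacements for both.

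## 1 Introduction

Ranking systems are often trained on logged clicks. Users see and trust the top of a ranking more than the rest, so click frequencies partly reflect the decisions of the system that collected them. IPS corrects for this by reweighting clicks [5, 13]. Oosterhuis [6] combined IPS with a regression model into a DR estimator, which needed far less data in experiments.

The theory of [6] makes three claims, each assuming correct click-model parameters. The main theorem is double robustness. The other two compare DR with IPS in bias and in variance. Their proofs treat the two estimators separately and pass through twelve auxiliary statements.

Our main contribution is one short argument in place of that development. For each item, the error of DR is mean-zero click noise plus a multiple of the prediction error. Neither the noise nor the multiplier depends on the prediction. The mean of this identity gives double robustness, and its variance gives the variance comparison.

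The argument also shows that the two comparisons hold *per item* and need not survive summation over items. We therefore do not prove those two claims as printed. We refute them, prove the item-level inequalities on which the original arguments rest, and give correct guarantees for the sum.

### 1.1 Structure of the Paper

Section 2 discusses earlier work, Section 3 fixes the setting, and Section 4 recalls the estimators and the claims of [6]. Section 5 presents our identity and its consequences, and Section 6 concludes. Appendix A contains the entire proof of the main theorem. Appendices B and C contain the guarantees for the sum and the counterexamples; the main proof does not use them.

## 2 Related Work

IPS goes back to Horvitz and Thompson [3] and was brought to LTR by Wang et al. [13] and Joachims et al. [5]. We use the affine click model of Vardasbi et al. [11], derived from the trust-bias model of Agarwal et al. [14], and the IPS estimator of Oosterhuis and de Rijke [7]. The DR estimator is that of [6]. Gupta et al. [10] build on it and restate its variance guarantee. We know of no earlier simplification or correction of its analysis.

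DR estimation originates in survey sampling and missing-data analysis [1, 8]. The closest precedent for our proof is the contextual-bandit analysis of Dudík, Langford and Li [2]. Two ideas we use are theirs: separating reward noise from model error, and viewing IPS as DR with a zero model. Their estimator uses an observed binary action indicator, so their theorems do not directly cover position-bias. We apply their decomposition with a real-valued average exposure in place of that indicator, and never expand its moments. The interval between zero and twice the true value appears earlier in a tail-bound comparison by Wang et al. [12].

Recent work analyzes other DR estimators for rankings [4, 9]. Iguchi and Kishimoto [4] use the law of total variance and point out that positions share one ranking, so their variance condition must concern the weighted sum. The same dependence underlies our variance counterexamples. These also use a classical fact: the Horvitz–Thompson estimator has no sampling variance when a fixed-size design samples in proportion to the values being summed [3].

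## 3 Problem Definition

### 3.1 User Behavior Assumptions

A ranking $y$ orders a set $D$ of $K$ items and places item $d$ at position $k(d)$. Item $d$ has relevance $R_d\in[0,1]$. Its click indicator $c(d)$ satisfies

$$\mathbb E[c(d)\mid k(d)]=\alpha_{k(d)}R_d+\beta_{k(d)},\tag{1}$$

where $\alpha_k,\beta_k\ge0$ and $\alpha_k+\beta_k\le1$. Positions that are not displayed have $\alpha_k=\beta_k=0$.

The main theorem needs only Eq. 1. For second moments of sums over items, we use the usual reading of the model, in which the rest of the ranking does not alter the click probability:

$$\mathbb E[c(d)\mid y]=\alpha_{k(d)}R_d+\beta_{k(d)}.\tag{2}$$

Clicks within one ranking may be dependent throughout.

### 3.2 Definition of the LTR Goal

For a ranking policy $\pi$, the quantity to estimate is

$$\mathcal R(\pi)=\sum_{d\in D}\omega_dR_d,\qquad \omega_d=\sum_k\pi(k\mid d)(\alpha_k+\beta_k).$$

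As in [6], we consider a single query. Our proofs use only that the weights $\omega_d$ are fixed and non-negative.

### 3.3 Logged Click Data

The log consists of $N$ independent, identically distributed pairs $(y_i,c_i)$, with rankings drawn from a logging policy $\pi_0$. Write $k_i(d)$ for the position of $d$ in $y_i$. Given estimates $\hat\alpha,\hat\beta,\hat\pi_0$ and a clipping threshold $\tau\in(0,1]$, the true and estimated propensities are

$$\rho_d=\sum_k\pi_0(k\mid d)\alpha_k,\qquad \hat\rho_d=\max\Big(\sum_k\hat\pi_0(k\mid d)\hat\alpha_k,\ \tau\Big).$$

All three claims of [6] assume $\hat\alpha=\alpha$ and $\hat\beta=\beta$. **We assume this from here on** and omit those hats. As in the theory of [6], the relevance predictions $\hat R_d$ do not depend on the log.

We allow two kinds of propensities:

- *Fixed:* $\hat\pi_0$ does not depend on the log. This is the setting of the theorems in [6].
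- *Empirical:* $\hat\pi_0(k\mid d)$ is the fraction of logged rankings with $d$ at position $k$. This is the choice in the experiments of [6].

In both cases, $\hat\rho_d$ is determined by $k_1(d),\dots,k_N(d)$.

## 4 Background: Doubly-Robust Estimation for Learning to Rank

### 4.1 The Estimators

For a prediction $r$, define the corrected relevance estimate

$$\mu_d(r)=r+\frac1{N\hat\rho_d}\sum_{i=1}^N\big(c_i(d)-\alpha_{k_i(d)}r-\beta_{k_i(d)}\big).\tag{3}$$

The two estimators of [6] are

$$\widehat{\mathcal R}_{\rm DR}=\sum_d\omega_d\,\mu_d(\hat R_d),\qquad \widehat{\mathcal R}_{\rm IPS}=\sum_d\omega_d\,\mu_d(0).\tag{4}$$

We write $\operatorname{Bias}[T]=\mathbb E[T]-\mathcal R(\pi)$ and $\operatorname{MSE}[T]=\mathbb E[(T-\mathcal R(\pi))^2]$.

### 4.2 Existing Guarantees

The main theorem [6, Theorem C.4] is

$$\Big(\forall d,\ \big(\hat\pi_0(\cdot\mid d)=\pi_0(\cdot\mid d)\land\rho_d\ge\tau\big)\lor\hat R_d=R_d\Big)\longrightarrow \mathbb E[\widehat{\mathcal R}_{\rm DR}]=\mathcal R(\pi).\tag{5}$$

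The companion claims assume

$$\forall d,\quad 0\le\hat R_d\le2R_d.\tag{6}$$

They assert that DR then has no greater absolute bias than IPS [6, Theorem C.5] and no greater variance [6, Theorem C.9].

The existing proofs derive and simplify a bias formula for each estimator. They then expand each variance into variances and covariances of $c$, $\alpha$ and $\beta$, and evaluate the covariance between clicks and $\alpha$ in a separate lemma. This takes statements A.1–A.5, A.7, C.1–C.3 and C.6–C.8 of [6]. We use none of them.

## 5 Method: One Identity for Bias and Variance

### 5.1 Separating Click Noise from Prediction Error

Define

$$Z_d=\frac1{N\hat\rho_d}\sum_{i=1}^N\big(c_i(d)-\alpha_{k_i(d)}R_d-\beta_{k_i(d)}\big),\qquad U_d=\frac1{N\hat\rho_d}\sum_{i=1}^N\alpha_{k_i(d)}-1.$$

Writing $r=R_d-(R_d-r)$ in Eq. 3 gives

$$\mu_d(r)-R_d=\underbrace{Z_d}_{\text{click noise}}+\underbrace{U_d}_{\text{exposure error}}\cdot\underbrace{(R_d-r)}_{\text{prediction error}}.\tag{7}$$

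Once the positions of $d$ are known, $U_d$ is determined and $Z_d$ has mean zero. This is the only probabilistic observation in the main proof.

### 5.2 Theoretical Properties per Item

By Eq. 7, the bias of $\mu_d(r)$ is $\mathbb E[U_d](R_d-r)$. It vanishes when either factor does, which is double robustness. Moreover, neither the absolute bias nor the variance can increase as $r$ moves closer to $R_d$. Eq. 6 says exactly that $\hat R_d$ is at least as close to $R_d$ as zero is, and zero is the prediction of IPS. Theorem 1 records these conclusions.

For fixed propensities, the expressions given as variances in [6, Theorems A.7 and C.6] are expansions of

$$\sum_d\omega_d^2\,\mathbb V[\mu_d(0)]\qquad\text{and}\qquad\sum_d\omega_d^2\,\mathbb V[\mu_d(\hat R_d)].\tag{8}$$

Theorem 1 compares them term by term. It thus recovers the inequality that the variance argument of [6] establishes.

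### 5.3 Theoretical Properties of the Complete Metric

Summation raises two difficulties. The item biases of IPS may cancel each other. Also, items compete for positions, so the sums in Eq. 8 omit covariances between items.

Theorem 5 shows that both effects can reverse the comparison. Theorem 6 shows that narrowing the interval in Eq. 6 cannot rescue the variance claim: it fails with predictions arbitrarily close to the truth.

Under Eqs. 2 and 6, Theorem 4 provides the following replacements:

| Propensities | Guarantee |
|---|---|
| Correct or empirical, with any clipping | $\lvert\operatorname{Bias}[\widehat{\mathcal R}_{\rm DR}]\rvert\le\lvert\operatorname{Bias}[\widehat{\mathcal R}_{\rm IPS}]\rvert$ |
| Fixed | $\mathbb V[\widehat{\mathcal R}_{\rm DR}]\le\mathbb V[\widehat{\mathcal R}_{\rm IPS}]+\mathbb E[\widehat{\mathcal R}_{\rm IPS}]^2/N$ |
| Empirical, with any clipping | $\operatorname{MSE}[\widehat{\mathcal R}_{\rm DR}]\le\operatorname{MSE}[\widehat{\mathcal R}_{\rm IPS}]$ |

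The variance bound can hold with equality. When $\hat\pi_0=\pi_0$, its extra term is at most $\mathcal R(\pi)^2/N$, however small the propensities are.

## 6 Conclusion

Double robustness under position-bias, and the per-item advantage of DR over IPS, follow from the mean and variance of Eq. 7. The same identity shows where the comparisons fail for the complete metric and how to repair them. Our counterexamples concern the theoretical claims of [6] and do not contradict its experiments. Predictions fitted on the same clicks that DR uses lie outside both the original analysis and ours.

# Appendices

## A Bias and Variance of the DR Estimator

**Theorem 1.** *For every item $d$ and every constant $r$,*

$$\mathbb E[\mu_d(r)]-R_d=\mathbb E[U_d](R_d-r),\qquad \mathbb V[\mu_d(r)]=\mathbb V[Z_d]+\mathbb V[U_d](R_d-r)^2.\tag{9}$$

*Consequently:*

*(i) With fixed propensities,*

$$\operatorname{Bias}[\widehat{\mathcal R}_{\rm DR}]=\sum_d\omega_d\Big(\frac{\rho_d}{\hat\rho_d}-1\Big)(R_d-\hat R_d),$$

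*and the implication in Eq. 5 holds.*

*(ii) If $0\le\hat R_d\le2R_d$, then as an estimate of $R_d$, $\mu_d(\hat R_d)$ has no greater absolute bias and no greater variance than $\mu_d(0)$.*

*Proof.* Condition on $k_1(d),\dots,k_N(d)$. Then $\hat\rho_d$ and $U_d$ are constants, and $Z_d$ has mean zero by Eq. 1 and the independence of the logged pairs. Hence $\mathbb E[Z_d]=\mathbb E[Z_dU_d]=0$. Taking the mean and variance of Eq. 7 gives Eq. 9.

(i) With fixed propensities, $\mathbb E[U_d]=\rho_d/\hat\rho_d-1$, so summing Eq. 9 with weights $\omega_d$ gives the bias. The premise of Eq. 5 gives $\hat\rho_d=\rho_d$ or $\hat R_d=R_d$ for each item, so every summand is zero.

(ii) The hypothesis says $|R_d-\hat R_d|\le|R_d-0|$. Substitute $r=\hat R_d$ and $r=0$ in Eq. 9. ∎

This completes the proof of the main theorem. Two further results of [6], Theorems A.6 and D.3, are special cases.

**Corollary 2.** *Suppose $\hat\pi_0=\pi_0$ and all $\rho_d\ge\tau$. Then IPS is unbiased. For $\hat R_d\in(0,1)$, the loss estimator of [6],*

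$$\widehat{\mathcal L}=-\sum_{i,d}\frac{(c_i(d)-\beta_{k_i(d)})\log\hat R_d+(\alpha_{k_i(d)}+\beta_{k_i(d)}-c_i(d))\log(1-\hat R_d)}{N\hat\rho_d},$$

*has expectation $-\sum_d\big(R_d\log\hat R_d+(1-R_d)\log(1-\hat R_d)\big)$.*

*Proof.* Here $\mathbb E[U_d]=0$, so $\mathbb E[\mu_d(r)]=R_d$ for every $r$. IPS uses $r=0$. The coefficients of $\log\hat R_d$ and $\log(1-\hat R_d)$ in $-\widehat{\mathcal L}$ are $\mu_d(0)$ and $1-\mu_d(1)$. ∎

## B Bias and Variance of the Sum over Items

Assume Eq. 2 in this appendix and the next. For a vector $r$ of predictions, put

$$T(r)=\sum_d\omega_d\mu_d(r_d),\qquad Z=\sum_d\omega_dZ_d,\qquad W(r)=\sum_d\omega_dU_d(R_d-r_d).$$

Thus DR is $T(\hat R)$ and IPS is $T(0)$. With $b_d=\omega_d\mathbb E[U_d]$, Eq. 9 gives

$$\operatorname{Bias}[T(r)]=\sum_db_d(R_d-r_d).\tag{10}$$

For fixed propensities and a single ranking $y\sim\pi_0$, also put

$$X(r)=\sum_d\frac{\omega_d}{\hat\rho_d}\,\alpha_{k(d)}(R_d-r_d).$$

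**Lemma 3.** *We have $\operatorname{MSE}[T(r)]=\mathbb E[Z^2]+\mathbb E[W(r)^2]$. With fixed propensities, $\mathbb V[T(r)]=\mathbb V[Z]+\mathbb V[X(r)]/N$.*

*Proof.* By Eq. 7, $T(r)-\mathcal R(\pi)=Z+W(r)$. Given all logged rankings, $W(r)$ is constant and $Z$ has mean zero by Eq. 2. Hence $\mathbb E[Z]=\mathbb E[ZW(r)]=0$. With fixed propensities, $W(r)$ is a constant plus the average of $N$ independent copies of $X(r)$. ∎

**Theorem 4.** *Suppose Eq. 6 holds.*

*(i) If the $b_d$ are all non-positive or all non-negative, then $|\operatorname{Bias}[\widehat{\mathcal R}_{\rm DR}]|\le|\operatorname{Bias}[\widehat{\mathcal R}_{\rm IPS}]|$. For any $\tau$, this covers both $\hat\pi_0=\pi_0$ and empirical propensities.*

*(ii) With fixed propensities, $\mathbb V[\widehat{\mathcal R}_{\rm DR}]\le\mathbb V[\widehat{\mathcal R}_{\rm IPS}]+\mathbb E[\widehat{\mathcal R}_{\rm IPS}]^2/N$. If $\hat\pi_0=\pi_0$, the last term is at most $\mathcal R(\pi)^2/N$.*

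*(iii) With empirical propensities, $\operatorname{MSE}[\widehat{\mathcal R}_{\rm DR}]\le\operatorname{MSE}[\widehat{\mathcal R}_{\rm IPS}]$.*

*Proof.* For any numbers $a_d$ of a common sign, Eq. 6 gives

$$\Big|\sum_da_d(R_d-\hat R_d)\Big|\le\sum_d|a_d|R_d=\Big|\sum_da_dR_d\Big|.\tag{11}$$

We apply this three times.

(i) Take $a_d=b_d$ and use Eq. 10. If $\hat\pi_0=\pi_0$, then $\hat\rho_d\ge\rho_d$, so $b_d\le0$. With empirical propensities, $\hat\rho_d=\max\big(\frac1N\sum_i\alpha_{k_i(d)},\tau\big)$, so $U_d\le0$ for every log, and again $b_d\le0$.

(ii) Take $a_d=\omega_d\alpha_{k(d)}/\hat\rho_d$. Then $|X(\hat R)|\le X(0)$ for every ranking, so

$$\mathbb V[X(\hat R)]\le\mathbb E[X(0)^2]=\mathbb V[X(0)]+\mathbb E[X(0)]^2.$$

Now apply Lemma 3, noting that $\mathbb E[X(0)]=\sum_d\omega_dR_d\rho_d/\hat\rho_d=\mathbb E[\widehat{\mathcal R}_{\rm IPS}]$. This value lies in $[0,\mathcal R(\pi)]$ when $\hat\pi_0=\pi_0$.

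(iii) Take $a_d=\omega_dU_d$, which is non-positive as shown in (i). Then $|W(\hat R)|\le|W(0)|$ for every log. Apply Lemma 3. ∎

## C Counterexamples to the Unrestricted Comparisons

**Theorem 5.** *Take two items, with $\alpha=(1,0)$, $\beta=(0,0)$ and $\tau=\frac14$. Let $\pi=\pi_0$ be uniform over the two rankings. Let $R=(\frac12,\frac12)$ and $\hat R=(0,1)$, so that Eq. 6 holds.*

*(i) If $\hat\pi_0=\pi_0$, then $\mathbb V[\widehat{\mathcal R}_{\rm IPS}]=\frac1{4N}$ and $\mathbb V[\widehat{\mathcal R}_{\rm DR}]=\frac1{2N}$.*

*(ii) If $\hat\pi_0$ places the first item on top with probability $\frac14$, then $\operatorname{Bias}[\widehat{\mathcal R}_{\rm IPS}]=\frac16$ and $\operatorname{Bias}[\widehat{\mathcal R}_{\rm DR}]=\frac13$.*

*Proof.* Both items have $\omega_d=\rho_d=\frac12$.

(i) Let $C_i$ indicate a click on the top item of $y_i$, and let $B_i$ indicate that the second item is on top. These are independent fair bits, because the click probability is $\frac12$ under either ranking. By Eqs. 3 and 4,

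$$\widehat{\mathcal R}_{\rm IPS}=\frac1N\sum_iC_i,\qquad \widehat{\mathcal R}_{\rm DR}=\frac12+\frac1N\sum_i(C_i-B_i).$$

The stated variances follow.

(ii) Now $\hat\rho=(\frac14,\frac34)$, so $b=(\frac12,-\frac16)$. By Eq. 10, the biases are $\frac14-\frac1{12}$ and $\frac14+\frac1{12}$. ∎

Part (i) refutes [6, Theorem C.9]. Since $\mathbb E[\widehat{\mathcal R}_{\rm IPS}]=\frac12$, it also attains equality in Theorem 4(ii). Part (ii) refutes [6, Theorem C.5]. Neither failure is special to this example.

**Theorem 6.** *Fix the bias parameters, both policies, and fixed propensities $\hat\rho_d$.*

*(i) If $b_d>0>b_e$ for two items $d,e$, then some $R,\hat R$ satisfying Eq. 6 give DR strictly greater absolute bias than IPS.*

*(ii) Suppose all $\omega_d>0$ and $\mathbb V[\alpha_{k(e)}]>0$ for some item $e$. Then there is an $R$ such that, for every $\eta\in(0,1]$, DR has strictly greater variance than IPS when $\hat R_e=(1-\eta)R_e$ and all other predictions are exact.*

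*Proof.* (i) Take $R_d=R_e=\frac12$, $\hat R_d=0$ and $\hat R_e=1$. Set all other relevances and predictions to zero. By Eq. 10, the absolute biases of DR and IPS satisfy $\frac12(b_d-b_e)>\frac12|b_d+b_e|$.

(ii) Take $R_d=t\hat\rho_d/\omega_d$, with $t>0$ small enough that all $R_d\le1$. Every ranking fills each position once, so $X(0)=t\sum_k\alpha_k$ is constant. In contrast, $X(\hat R)=\eta t\,\alpha_{k(e)}$ has positive variance. Apply Lemma 3. ∎
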